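# Contrastive Learning Disentangles Deterministically Dependent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that contrastive learning recovers individual latent factors assume that the factors fill an open set, so that each can vary while the others stay fixed. This excludes factors tied by an exact law, and it excludes every finite dataset. We remove the assumption for the four losses and the generalized normal conditionals of Matthes, Han and Shen, provided that the shape parameters are not integers. For *every* latent distribution, we prove that each optimal encoder is disentangled outside a bounded number of hyperplanes, each involving at most two factors. The factors are therefore identified up to permutation, scale and shift whenever no such hyperplane has positive probability. They may lie on a curve or a fractal, and neither their number nor their shape parameters need be known. For an encoder with $m$ outputs, a dataset of $(m+1)(3m+1)$ random observations is already identified exactly. These conclusions fail for every integer shape parameter.

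## 1 Introduction

The factors that explain a dataset are often dependent, and the theory of disentanglement has steadily tried to accommodate this. Matthes, Han and Shen [1] showed that four contrastive losses identify the latents without marginal or conditional independence. Their theorems retain a geometric form of independence: the latent space must be open and connected. They observed recovery on a disconnected space as well, but left it outside their analysis.

Openness is a substantial restriction. Current, resistance and voltage are three meaningful factors with two degrees of freedom. Proportions sum to one, and the joint angles of a periodic gait follow a curve. A finite collection of images has no continuous degrees of freedom at all. Joshi et al. [2] recently singled out deterministic constraints as a common situation beyond the usual regime of identifiability theory.

There is also a natural reason to expect failure. If ten factors are functions of one parameter, a single number describes each observation without loss, and no factor is ever seen to change on its own. It is unclear why an encoder should return those ten factors.

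We show that it must. For non-integer shape parameters, the only dependence that can obstruct disentanglement is an exact affine relation involving at most two factors. Our contributions are the following:

- We describe the optimal encoders of all four losses with no assumption on the latent distribution and no continuity assumption on the generator or encoder.
- We deduce strong identifiability for deterministically dependent factors, including recovery of their number and shape parameters. We extend it to finite datasets and approximate minimizers.
- We show that neither the exceptional hyperplanes nor the exclusion of integer shape parameters can be removed.

## 2 Related Work

**Disentangled Representation Learning** Nonlinear mixtures of i.i.d. factors are not identifiable [3]. Temporal structure and auxiliary variables restore identifiability when the latents have a full-dimensional density [4, 5, 6]. Mechanistic independence replaces distributional assumptions by conditions on the generator, but still uses an open latent space [7]. Some degenerate supports can be handled for linear or piecewise linear generators [8]. Overcomplete linear ICA allows more sources than observed dimensions, but identifies the mixing matrix rather than the source values [9]. We recover the values of all factors, for an arbitrary injective generator.

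**Contrastive Learning** Bilinear critics yield identifiability up to linear maps under a rank condition [10]. On spheres, InfoNCE recovers the latents up to orthogonal or block-orthogonal maps [11, 12]. The closest results on individual factors are those of Zimmermann et al. [11] for convex bodies and Matthes et al. [1] for open connected sets. Both show that an optimal encoder preserves a distance, and then use Mankiewicz's extension theorem [13]. We adapt the first step from [1]. The second needs interior points, and our main work is to replace it.

**Isometries and Rigidity** Linear isometries between subspaces of $L_p$ are rigid when $p$ is not an even integer, by theorems of Plotkin and Rudin [14]. Our maps are not assumed linear, and odd exponents become exceptional too. Graph rigidity studies generic finite configurations in $\ell_p^n$ [15], with global results for even $p$ due to Sugiyama and Tanigawa [16]. Genericity theorems do not apply here, since all configurations on a given curve or surface may belong to their exceptional null set.

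## 3 Contrastive Learning for Dependent Factors

### 3.1 Data Generating Process

Let $P$ be any Borel probability measure on $\mathbb R^n$. Observations are $g(s)$, where $g$ is an injective Borel map from a Borel set of full $P$-measure into a Euclidean space. A latent positive pair consists of $s\sim P$ and a partner with conditional law

$$
P(d\tilde s\mid s)=\frac{Q(\tilde s)}{Z(s)}e^{-d(s,\tilde s)}P(d\tilde s),
\qquad
d(s,\tilde s)=\sum_{k=1}^n\left(\frac{|s_k-\tilde s_k|}{\sigma_k}\right)^{\beta_k}. \tag{1}
$$

Here $\sigma_k,\beta_k>0$, the function $Q$ is positive and Borel, and $Z$ is the finite normalizing constant. When $P$ has a density and the $\beta_k$ are equal, this is the model of [1, Theorem 2]. Non-integer shapes are natural: Klindt et al. [6] fit values near $1/2$ to factor transitions in natural video.

Write $W(s,\tilde s)=Q(\tilde s)e^{-d(s,\tilde s)}/Z(s)$. To keep the optimal losses finite, we assume $W\in L^2(P\otimes P)$. This holds, for instance, if $Q$ and the support of $P$ are bounded.

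### 3.2 Contrastive Learning Approaches

A *model of width $m$* consists of a Borel encoder $f$ with values in $\mathbb R^m$, exponents $\hat\beta\in(0,\infty)^m$, and real Borel functions $\alpha,\tilde\alpha$. Following [1], its critic is

$$
\delta(z,\tilde z)=\hat d(z,\tilde z)+\alpha(z)+\tilde\alpha(\tilde z),
\qquad
\hat d(z,\tilde z)=\sum_{l=1}^m|z_l-\tilde z_l|^{\hat\beta_l}. \tag{2}
$$

We allow $m\ne n$ and allow the exponents to be learned. Put $h=f\circ g$.

Let $\mathbb E_+$ average over encoded positive pairs and $\mathbb E_-$ over encoded pairs from $P\otimes P$. The losses of [1], derived from [17, 18, 19, 20], are

$$
\begin{aligned}
\mathcal L_{\delta\text{-NCE}}&=\mathbb E_+\log(1+e^{\delta})+\mathbb E_-\log(1+e^{-\delta}),\\
\mathcal L_{\delta\text{-INCE}}&=\mathbb E\Big[\delta_0+\log\sum_{j=0}^K e^{-\delta_j}\Big],\\
\mathcal L_{\delta\text{-SCL}}&=-2\,\mathbb E_+e^{-\delta}+\mathbb E_-e^{-2\delta},\\
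\mathcal L_{\delta\text{-NWJ}}&=\mathbb E_+\delta+\mathbb E_-e^{-\delta}.
\end{aligned}
$$

In InfoNCE, $\delta_0$ compares the anchor with its partner, and $\delta_1,\dots,\delta_K$ compare it with $K\ge1$ independent negatives from $P$. Each of the other losses is read as a single integral against $P\otimes P$.

The *Bayes value* of a loss is its minimum over all measurable functions of the pair. A model is *optimal* if it attains this value. For $m\ge n$, the optimal models are exactly the global minimizers (Lemma 1).

### 3.3 Identifiability

An encoder with spare outputs can copy a factor or leave an output constant. The following notion allows exactly this freedom.

**Definition 1.** Given $\hat\beta$, a *split permutation* is a map $\Phi:\mathbb R^n\to\mathbb R^m$ of the form

$$
\Phi_l(s)=a_l s_{\pi(l)}+b_l,
\qquad
\sum_{l:\pi(l)=k}|\sigma_k a_l|^{\beta_k}=1\quad(1\le k\le n), \tag{3}
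$$

where $\hat\beta_l=\beta_{\pi(l)}$ whenever $a_l\ne0$.

Every factor then appears in some output, and no output mixes factors. For $m=n$, this is a generalized permutation followed by a shift.

**Definition 2.** A *two-factor hyperplane* is an affine hyperplane in $\mathbb R^n$ whose equation involves at most two coordinates. We write $\kappa(P)$ for the supremum of $P(H)$ over these hyperplanes.

**Theorem 1 (Arbitrary latent distributions).** *For all $n,m$ there is a constant $C=C(n,m)$ with the following property. Suppose that no $\beta_k$ is an integer, and take an optimal model of width $m$ for any of the four losses. Then either $P$ is concentrated on a union of $C$ two-factor hyperplanes, or there is a split permutation $\Phi$ such that $h=\Phi$ almost everywhere outside such a union.*

The constant does not depend on $P$, $Q$, $g$ or the exponents. One map $\Phi$ serves for the whole space, however many components it has.

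**Corollary 1 (Strong identifiability).** *Suppose that no $\beta_k$ is an integer and $\kappa(P)=0$. Then the maps $h$ arising from optimal models are exactly the split permutations, up to null sets. In particular, $n$ is the smallest width that admits an optimal model. At this width the factors are identified up to permutation, scale and shift, and their shape parameters are identified as well.*

For non-integer shapes, this replaces the open connected space of [1, Theorem 2] by a condition on pairs of factors. It permits nonlinear relations between two factors, and even linear relations among three or more.

Next we show that the latent space can be finite.

**Theorem 2 (Finite datasets).** *Suppose that no $\beta_k$ is an integer and $\kappa(P)=0$. Draw $s^1,\dots,s^N$ independently from $P$, where*

$$N\ge(m+1)(3m+1).$$

*Almost surely, the following holds. If $P$ is replaced by the empirical distribution of these points in Eq. (1) and in the losses, then every optimal model of width $m$ satisfies $h(s^i)=\Phi(s^i)$ for all $i$, for one split permutation $\Phi$.*

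The encoder here can be an arbitrary lookup table. The bound does not involve the observation dimension or the complexity of the generator or latent space.

The conclusions also persist when the optimum is only approached.

**Theorem 3 (Approximate minimizers).** *Under the assumptions of Corollary 1, consider models of width $m$ whose losses converge to the Bayes value. Suppose that their exponents stay in a compact subset of $(0,\infty)^m$ and their output distributions are tight, as they are for uniformly bounded outputs. Then every subsequence has a further subsequence along which the exponents converge and $h$ converges in probability to a split permutation.*

The proofs are in Appendix A. Their starting point is that a non-integer power $|s_k-\tilde s_k|^{\beta_k}$ branches where two latents agree in coordinate $k$. The data need not contain any informative coincidence of this kind: on a strictly monotone curve, one coordinate agrees only when all do. We construct such coincidences algebraically, as prime ideals in a ring of functions, and show that the branching of different factors cannot cancel. This settles the case of analytic curves. Two dimension arguments then pass to finite samples and arbitrary measures.

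## 4 Examples

### 4.1 Scope of the Theoretical Findings

Each of the following has $\kappa(P)=0$, so Corollary 1 and Theorems 2 and 3 apply.

- **Analytic constraints:** $s=\Psi(u)$, where $u$ has a density on a connected open set, $\Psi$ is real analytic, and no component is constant or an affine function of another. Zero sets of nonzero analytic functions are null, which gives the claim. Examples are Ohm's law $(I,R,IR)$ and the curve $(u,u^2,\dots,u^n)$. Thus one-dimensional data can have arbitrarily many identifiable factors.
- **Spheres and simplices:** any density on the unit sphere for $n\ge2$, or on the probability simplex for $n\ge3$.
- **Disconnected spaces:** any Lebesgue density, including one on the cube grid of [1].
- **Fractals:** any product of atomless measures, such as Cantor measures.

Countable mixtures of these distributions qualify too. If two factors have the same shape and are affinely related everywhere, their terms in $d$ merge, and the results can be applied to the shorter list of factors.

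### 4.2 Behavior under Violated Assumptions

**Theorem 4 (Sharpness).** *Let all true and learned exponents equal $\beta$, let $\sigma_k=1$, and let $m=n$. In each case below there is an optimal model in which no output is an affine function of a single factor.*

1. *For every integer $\beta\ge1$ and every $n\ge\beta/2+1$, this occurs for a distribution on a polynomial curve with $\kappa(P)=0$.*
2. *For every $\beta>0$ and $n=4$, this occurs for an atomless distribution on a connected union of four segments.*

Hence, for a common shape $\beta$, Corollary 1 holds in all dimensions if and only if $\beta$ is not an integer. The second case shows that connectedness does not remove the exceptional hyperplanes.

### 4.3 Investigation of Limitations

The results concern global optima and assume that the conditional belongs to the family (1). The constant in Theorem 1 is not explicit, and Theorem 3 gives no rate. Theorem 2 counts distinct observations and uses exact pair probabilities, so it does not bound the number of sampled pairs. Theorem 4 suggests poor conditioning near integer shapes on some supports. We have run no experiments.

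## 5 Conclusion

For generalized normal conditionals with non-integer shapes, contrastive learning does not need factors that can vary separately. The distribution of positive pairs determines their number and values even when they lie on a curve or form a finite random sample. For any latent distribution, failures are confined to boundedly many affine relations involving at most two factors.

## A Proofs of the Theorems

Rescaling coordinates preserves two-factor hyperplanes, so we take $\sigma_k=1$. Except in Lemma 1 and Theorem 4, no $\beta_k$ is an integer. "Analytic" means real analytic.

We repeatedly use the following uniqueness property.

**(U)** Two split permutations that agree on a set not contained in a two-factor hyperplane are equal.

Indeed, each component of their difference is an affine function of at most two coordinates.

### A.1 From Losses to Distances

The optimal critics are well known [1, 21]. We include a proof that needs no densities.

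**Lemma 1.** *Every split permutation arises from an optimal model. In particular, optimal models exist for $m\ge n$. Conversely, for every optimal model there is a set $S$ with $P(S)=1$ such that*

$$\hat d(h(s),h(\tilde s))=d(s,\tilde s)\qquad(s,\tilde s\in S). \tag{4}$$

*Proof.* Against $P\otimes P$, the integrands of NCE, SCL and NWJ are

$$
W\log(1+e^\delta)+\log(1+e^{-\delta}),\qquad
-2We^{-\delta}+e^{-2\delta},\qquad
W\delta+e^{-\delta}.
$$

Each is strictly decreasing up to $\delta=-\log W$ and strictly increasing afterwards. The minimum values are integrable because $W\in L^2$.

For InfoNCE, place the positive at a uniformly random position among candidates $t_0,\dots,t_K$. The joint law of the anchor $s$ and the candidates is equivalent to $P^{\otimes(K+2)}$. The posterior probability of position $j$ is proportional to $W(s,t_j)$. The loss is the expected cross-entropy between this posterior and the softmax of $-\delta$. It is therefore minimal exactly when $\delta+\log W$ is almost everywhere a function of the anchor alone.

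A split permutation $\Phi$ is injective and preserves distances. Injective Borel maps have Borel inverses on their images, so we can choose

$$f\circ g=\Phi,\qquad \alpha\circ\Phi=\log Z,\qquad \tilde\alpha\circ\Phi=-\log Q.$$

This gives $\delta=-\log W$ and proves the first claim.

For any optimal model, $\hat d(h(s),h(\tilde s))-d(s,\tilde s)$ is almost everywhere a function of $s$ plus a function of $\tilde s$. By symmetry it equals $c(s)+c(\tilde s)$ for a Borel function $c$. Let $\Gamma$ be the support of the law of $(s,h(s),c(s))$. By continuity of the distances,

$$\hat d(z,\tilde z)-d(s,\tilde s)=c+\tilde c \tag{5}$$

for all $(s,z,c),(\tilde s,\tilde z,\tilde c)\in\Gamma$. Taking the two points equal gives $c=0$ on $\Gamma$. Now put $S=\{s:(s,h(s),c(s))\in\Gamma\}$. ∎

### A.2 Independence of Power Kernels

The next lemma is the core of the argument. Its use of logarithmic derivatives and residues follows classical differential algebra [22].

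**Lemma 2.** *Let $I,J$ be open intervals. For $1\le r\le R$, let $c_r,\varphi_r$ be analytic on $I$, let $\psi_r$ be analytic on $J$, and let $\lambda_r>0$. Suppose that*

$$\sum_r c_r(x)\,|\varphi_r(x)-\psi_r(y)|^{\lambda_r}=0\quad\text{on }I\times J, \tag{6}$$

*that $\varphi_1,\psi_1$ are nonconstant, and that $\lambda_1\notin\mathbb Z$. Let $\mathcal C$ consist of those $r$ for which*

$$\lambda_r=\lambda_1,\qquad \varphi_r=a_r\varphi_1+b_r,\qquad \psi_r=a_r\psi_1+b_r$$

*with real constants $a_r\ne0$ and $b_r$. Then $\sum_{r\in\mathcal C}|a_r|^{\lambda_1}c_r=0$ on $I$.*

*Proof.* Put $D_r=\varphi_r(x)-\psi_r(y)$ and discard the terms with $D_r\equiv0$. By the identity theorem we may shrink the intervals. We may thus assume that no $D_r$ vanishes and, after reparametrization, that $\varphi_1(x)=x$ and $\psi_1(y)=y$. In particular, $I\cap J=\emptyset$.

Let $F_1,F_2$ be the fraction fields of the rings of analytic functions on $I,J$. Let $A$ be the ring of finite sums $\sum_i u_i(x)v_i(y)$ with $u_i\in F_1$ and $v_i\in F_2$. If the $u_i$ are linearly independent over $\mathbb R$, such a sum vanishes only when all $v_i$ do. Hence $A\cong F_1\otimes_{\mathbb R}F_2$. It is a domain, because it consists of quotients of analytic functions on $I\times J$. Let $E$ be its fraction field, and put $w_r=|D_r|^{\lambda_r}$. Both logarithmic partial derivatives of $w_r$ belong to $E$.

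**Part 1 (separating the terms).** Functions $w_r$ whose pairwise ratios lie outside $E$ are linearly independent over $E$. Otherwise, take a shortest relation and absorb its coefficients, writing it as $v_1+\dots+v_q=0$ with $q\ge2$. For $\partial\in\{\partial_x,\partial_y\}$,

$$\sum_{j=2}^q\left(\frac{\partial v_j}{v_j}-\frac{\partial v_1}{v_1}\right)v_j=0$$

is a shorter relation over $E$, so its coefficients vanish. Then $v_2/v_1$ is constant, a contradiction.

Consequently, the terms of (6) with $w_r/w_1\in E$ sum to zero on their own. We now determine these terms.

**Part 2 (residues).** Fix a prime ideal $\mathfrak p\subset A$, and let $\Omega$ be the fraction field of $A/\mathfrak p$. Define

$$
\tau:A\to\Omega[[\varepsilon]],\qquad
\tau(G)=\sum_{j\ge0}(\partial_x^jG\bmod\mathfrak p)\frac{\varepsilon^j}{j!}.
$$

By the Leibniz rule, $\tau$ is a homomorphism of $\mathbb R$-algebras. It carries $\partial_x$ to $d/d\varepsilon$.

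It is also injective. Write a nonzero $G$ as $\sum_{i=1}^q u_iv_i$, with the $u_i$ linearly independent and $v_1\ne0$. Their Wronskian is nonzero in $F_1$, so $v_1$ is an $F_1$-linear combination of $G,\partial_xG,\dots,\partial_x^{q-1}G$. Since $v_1$ is a unit of $A$, these derivatives cannot all lie in $\mathfrak p$.

Thus $\tau$ extends to $E\to\Omega((\varepsilon))$. For nonzero $G\in E$, the coefficient of $\varepsilon^{-1}$ in $\tau(\partial_xG/G)$ is the order of $\tau(G)$, which is an integer.

If $D_r\notin\mathfrak p$, then $\tau(D_r)$ has order zero. If $D_r\in\mathfrak p$, then both $\varphi_r$ and $\psi_r$ are nonconstant, since otherwise $D_r$ would be a unit. In this case $\partial_xD_r=\varphi_r'$ is a unit, so the order is one. Taking $G=w_r/w_1$, we conclude that whenever $w_r/w_1\in E$,

$$
\lambda_r\mathbf 1[D_r\in\mathfrak p]-\lambda_1\mathbf 1[D_1\in\mathfrak p]\in\mathbb Z
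\quad\text{for every prime }\mathfrak p. \tag{7}
$$

**Part 3 (Möbius relations).** Let $\varphi\in F_1$ and $\psi\in F_2$ be nonconstant. The embeddings of $\mathbb R(T)$ given by $T\mapsto\varphi$ and $T\mapsto\psi$ yield

$$A/(\varphi-\psi)\cong F_1\otimes_{\mathbb R(T)}F_2.$$

A tensor product of two extensions of a field of characteristic zero is nonzero and has no nonzero nilpotents [23]. Hence some prime contains $\varphi-\psi$, and the ideal $(\varphi-\psi)$ is the intersection of all such primes.

Suppose that $\tilde\varphi\in F_1$, $\tilde\psi\in F_2$, and $\tilde\varphi-\tilde\psi$ belongs to all these primes. Then $\tilde\varphi\otimes1=1\otimes\tilde\psi$ in the tensor product. This forces $1,\tilde\varphi$ to be linearly dependent over $\mathbb R(T)$. It follows that

$$\tilde\varphi=\rho(\varphi),\qquad \tilde\psi=\rho(\psi)\quad\text{for one }\rho\in\mathbb R(T). \tag{8}$$

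Now let $w_r/w_1\in E$. Since $\lambda_1\notin\mathbb Z$, Eq. (7) shows that every prime containing $D_1$ contains $D_r$. Such a prime exists, so $\varphi_r,\psi_r$ are nonconstant and $\lambda_r-\lambda_1\in\mathbb Z$. Thus $\lambda_r\notin\mathbb Z$, and (7) also shows that every prime containing $D_r$ contains $D_1$.

Applying (8) in both directions gives $\varphi_r=\rho_r(x)$ and $\psi_r=\rho_r(y)$, where $\rho_r$ has a rational inverse. Therefore

$$\rho_r(T)=a_rT+b_r\qquad\text{or}\qquad \rho_r(T)=\frac{a_r}{T-p_r}+b_r,$$

with $a_r\ne0$ and $p_r\in\mathbb R\setminus(I\cup J)$.

**Part 4 (removing the poles).** Fix $x\in I$. The relation from Part 1 is now a linear relation among functions of $y\in J$ of the forms

$$|y-x|^\lambda\qquad\text{and}\qquad |y-x|^\lambda|y-p|^{-\lambda}\quad(p\ne x).$$

Distinct functions of these forms are linearly independent. To see this, continue a relation holomorphically from $J$ to the upper half-plane. As $y\to p$, the term with that $p$ and the largest exponent dominates all others. Hence no term of the second form occurs, and distinct powers of $y-x$ are independent.

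The coefficient of $|y-x|^{\lambda_1}$ must therefore vanish. It equals $\sum_{r\in\mathcal C}|a_r|^{\lambda_1}c_r(x)$. ∎

Call an analytic map from an open interval to $\mathbb R^n$ a *free arc* if its image is not contained in a two-factor hyperplane. Its coordinates are nonconstant, and none is an affine function of another. Its restrictions to open subintervals are again free.

**Lemma 3.** *Let $\gamma,\tilde\gamma$ be free arcs, and let $z,\tilde z$ be analytic maps from the respective intervals to $\mathbb R^m$. If, for fixed $\hat\beta$,*

$$d(\gamma(x),\tilde\gamma(y))=\hat d(z(x),\tilde z(y))\quad\text{for all }x,y,$$

*then $z=\Phi\circ\gamma$ and $\tilde z=\Phi\circ\tilde\gamma$ for one split permutation $\Phi$.*

*Proof.* Move all terms to one side and apply Lemma 2 with the term of factor $k$ first. By freeness, its class $\mathcal C$ contains no other factor. We obtain a set $L_k$ of outputs such that, for $l\in L_k$,

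$$\hat\beta_l=\beta_k,\qquad z_l=a_l\gamma_k+b_l,\qquad \tilde z_l=a_l\tilde\gamma_k+b_l,\qquad a_l\ne0,$$

and $\sum_{l\in L_k}|a_l|^{\beta_k}=1$. Freeness also makes the sets $L_k$ disjoint. Their outputs account for all of $d$. The remaining terms of $\hat d$ are nonnegative and sum to zero. For those outputs, $z_l(x)=\tilde z_l(y)$ for all $x,y$, so both equal one constant. ∎

### A.3 Configurations on Products of Arcs

A set or map is *definable* if it is described by a first-order formula over the reals using real constants, $+$, $\cdot$, $<$ and $\exp$. A *definable family* consists of the fibers of one definable set. We recall the following facts.

**Theorem A** ([24, 25, 26]).

1. *Every definable set is a finite disjoint union of analytic cells, and is thus Borel. Each cell is the image of some $\mathbb R^q$ under a definable analytic embedding. In a definable family, the number of cells is bounded and the cells can be chosen in definable families.*
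2. *A definable map on a nonempty open set is analytic on some open box.*
3. *A definable family of nonempty sets has a definable choice function.*
4. *In a definable family, the parameters whose fibers have a given dimension form a definable set. Fibers of dimension $q$ over a base of dimension $e$ form a set of dimension $e+q$. A definable subset of full dimension in a product of cells has nonempty relative interior.*

We also need a consequence of the constant rank theorem. We write $\operatorname{rk}$ for the rank of the differential.

**Lemma 4.** *Let $\xi,p,q$ be analytic maps on an open set. Suppose that the four ranks in*

$$\operatorname{rk}(\xi,p,q)-\operatorname{rk}(\xi,q)=\operatorname{rk}(\xi,p)-\operatorname{rk}\xi \tag{9}$$

*are constant and that (9) holds. Then every point has a neighborhood $U'$ with the following property. If $t',t''\in U'$ and $\xi(t')=\xi(t'')$, then some $t\in U'$ satisfies*

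$$\xi(t)=\xi(t'),\qquad p(t)=p(t'),\qquad q(t)=q(t'').$$

*Proof.* At the given point, choose components $u_0$ of $\xi$ whose differentials form a basis of the span of $d\xi$. Extend them by components $u_1$ of $p$ to a basis for $(\xi,p)$, and by components $u_2$ of $q$ to a basis for $(\xi,q)$. By (9), the differentials of $(u_0,u_1,u_2)$ are independent. Complete them to a coordinate system, and let $U'$ be a small box in these coordinates.

By constancy of rank, $(\xi,p)$ depends only on $(u_0,u_1)$, and $(\xi,q)$ only on $(u_0,u_2)$. Take the coordinates $u_2$ of $t$ from $t''$ and all others from $t'$. ∎

In this subsection and the next, fix $N=(m+1)(3m+1)$. Call $(s^1,\dots,s^N)$ *bad* if there are exponents $\hat\beta$ and points $z^1,\dots,z^N\in\mathbb R^m$ with

$$\hat d(z^i,z^j)=d(s^i,s^j)\quad\text{for all }i,j, \tag{10}$$

such that no split permutation sends every $s^i$ to $z^i$. Let $\mathcal B$ be the set of bad tuples. As $\beta$ ranges over $(0,\infty)^n$, these sets form a definable family depending only on $n,m$.

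Call a definable subset of $(\mathbb R^n)^N$ *thin* if it contains no product of the images of $N$ definable free arcs.

The next proof uses a rank version of the conditioning argument in correlation rounding [27]. For a related use of dimension counting in identification, see [28].

**Lemma 5.** *The set $\mathcal B$ is thin.*

*Proof.* Suppose that $(\gamma^1(t_1),\dots,\gamma^N(t_N))$ is bad for every $t$, where the $\gamma^i$ are definable free arcs. By Theorem A, on some open box $U$ we can choose witnesses $\hat\beta(t),z^1(t),\dots,z^N(t)$ analytically. Shrink $U$ so that every subtuple of the components of $(t,\hat\beta,z)$ has constant rank.

Each $z^i$ may depend on all coordinates of $t$, so Lemma 3 does not yet apply.

**Part 1 (one map fits $2m+1$ points).** Put $p_j=(t_j,z^j)$ and $\xi_0=\hat\beta$. For $r=1,\dots,3m+1$, choose $j_r$ such that $dt_{j_r}$ lies outside the span of $d\xi_{r-1}$, and put $\xi_r=(\xi_{r-1},p_{j_r})$. This is possible because

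$$\operatorname{rk}\xi_{r-1}\le m+3m(m+1)<N.$$

The chosen indices are distinct. Let $i=j_{3m+1}$. The integers

$$e_r=\operatorname{rk}(\xi_r,p_i)-\operatorname{rk}\xi_r\qquad(0\le r\le3m)$$

are nonincreasing and lie between $1$ and $m+1$. Hence $e_r=e_{r-1}$ for at least $2m$ values of $r$. Let $G$ consist of $i$ and the corresponding indices $j_r$. Then $|G|\ge2m+1$.

Fix $t^*\in U$ and $j=j_r\in G\setminus\{i\}$. By the choice of indices and the constant rank theorem, there are analytic curves $t'(x)$ and $t''(y)$ through $t^*$ such that:

- $\xi_{3m}$ is constant along $t'$, and $t'_i(x)=x$;
- $\xi_{r-1}$ is constant along $t''$, and $t''_j(y)=y$.

We use the same curve $t'$ for every $j$. The equality $e_r=e_{r-1}$ is (9) for $(\xi_{r-1},p_i,p_j)$. Lemma 4 and Eq. (10) therefore give, near $(t_i^*,t_j^*)$,

$$d(\gamma^i(x),\gamma^j(y))=\hat d\big(z^i(t'(x)),z^j(t''(y))\big),$$

with the fixed exponents $\hat\beta(t^*)$. Lemma 3 provides a split permutation fitting both arcs. By (U), applied to the first arc, it does not depend on $j$.

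Thus for every $t\in U$ there is a split permutation $\Phi_t$ with

$$z^j(t)=\Phi_t(\gamma^j(t_j))\qquad(j\in G). \tag{11}$$

**Part 2 (it fits every point).** By Theorem A, we may shrink $U$ and choose the parameters of $\Phi_t$ so that $\pi$ is constant and $a_l(t),b_l(t)$ are analytic. We may also assume that $a_l$ never vanishes for $l$ in a set $L$, and vanishes identically for $l\notin L$.

Fix $v\notin G$ and define

$$
c_l=|a_l|^{\beta_{\pi(l)}},\quad
\zeta_l=\frac{z_l^v-b_l}{a_l}\quad(l\in L),
\qquad
c_0=\sum_{l\notin L}|z_l^v-b_l|^{\hat\beta_l}.
$$

By (10) and (11), every $j\in G$ satisfies

$$
\sum_k|\gamma^v_k(t_v)-\gamma^j_k(t_j)|^{\beta_k}
=c_0+\sum_{l\in L}c_l\,|\zeta_l-\gamma^j_{\pi(l)}(t_j)|^{\beta_{\pi(l)}}. \tag{12}
$$

Let $p=(t_v,c_0,(c_l,\zeta_l)_{l\in L})$. Shrink $U$ so that $p$ is analytic and the maps $p$ and $(p,t_j)$ have constant rank. Since $c_0=0$ when $|L|=m$, we have $\operatorname{rk}p\le2m+1$. The span of $dp$ contains $dt_v$, so it misses $dt_j$ for some $j\in G$.

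Apply Lemma 4 with constant $\xi$ and $q=t_j$. Near any $t^*\in U$, Eq. (12) remains valid when $p$ is evaluated along the line through $t^*$ on which only $t_v=x$ varies, while $t_j=y$ varies independently. This is an identity of the form (6), where $c_0(x)$ is read as $c_0(x)|1-0|$.

Apply Lemma 2 with the term of factor $k$ first. Since $\gamma^j$ is free, the other members of its class are exactly those $l\in L$ with $\pi(l)=k$ and $\zeta_l\equiv\gamma_k^v$ along the line. For them the affine relation in Lemma 2 is the identity, so their weights $c_l$ sum to one. But the weights of *all* $l\in L$ with $\pi(l)=k$ are positive and sum to one by (3). Thus $\zeta_l=\gamma^v_{\pi(l)}$ for every $l\in L$, and (12) gives $c_0=0$.

Hence (11) also holds for $v$, throughout the smaller box. Repeating this for each $v\notin G$ gives a point $t$ at which $\Phi_t$ fits all $N$ points. This contradicts the choice of witnesses. ∎

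### A.4 From Arcs to Arbitrary Sets

The next lemma is in the spirit of density theorems for definable relations [29]. We prove it directly.

**Lemma 6.** *There are $C_0,\theta>0$, depending only on $n,m$, such that all Borel probability measures $\mu_1,\dots,\mu_N$ on $\mathbb R^n$ satisfy*

$$(\mu_1\otimes\dots\otimes\mu_N)(\mathcal B)\le C_0\Big(\max_i\kappa(\mu_i)\Big)^\theta.$$

*Proof.* Write $\mu$ for the product measure and $\kappa\le1$ for the maximum. We prove the following claim by induction on $D$.

*For every definable family of tuples $(V_1,\dots,V_N,B)$ with $B\subseteq\prod_iV_i$ and $\sum_i\dim V_i\le D$, there is a constant $C'$, depending only on the family, such that $\mu(B)\le C'\kappa^{2^{-D}}$ whenever $B$ is thin.*

The lemma then follows from Lemma 5, with $V_i=\mathbb R^n$ and $D=nN$.

Empty sets can be ignored. Definable subsets of thin sets are thin, so at the cost of a bounded factor we may assume that each $V_i$ is an analytic cell. If some $V_i$ lies in a two-factor hyperplane, then $\mu(B)\le\kappa$. This covers $D=0$.

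Suppose that no $V_i$ lies in such a hyperplane. Then every nonempty relatively open subset of $V_i$ contains a definable free arc. Indeed, it contains the image of a ball under the parametrization of the cell. By analyticity, this image has the same affine hull as $V_i$. Identify the ball definably and analytically with a Euclidean space, and take a polynomial curve through the preimages of finitely many points spanning that hull.

Since $B$ is thin, it has empty interior in $V=\prod_iV_i$. Hence $\dim B<\dim V$.

Put $B^{(N)}=B$. Recursively, let $B^{(i-1)}$ consist of those $(s^1,\dots,s^{i-1})$ over which the fiber of $B^{(i)}$ has dimension $\dim V_i$. The set $B^{(0)}$ is empty, since otherwise $\dim B=\dim V$. Therefore $B$ is covered by the sets

$$B_i=\{s\in B:(s^1,\dots,s^i)\in B^{(i)},\ (s^1,\dots,s^{i-1})\notin B^{(i-1)}\}.$$

Fix $i$. Let $y$ denote the points other than $s^i$, with product law $\mu_{-i}$, and let $Y_y\subseteq V_i$ be the fiber of $B_i$ over $y$. By construction, $\dim Y_y<\dim V_i$. Fubini's theorem and the Cauchy–Schwarz inequality give

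$$
\mu(B_i)^2
\le\int\mu_{-i}\{y:u\in Y_y\}^2\,\mu_i(du)
=\int\mu\big(B_i\cap\{s^i\in Y_y\}\big)\,\mu_{-i}(dy).
$$

Replacing $V_i$ by $Y_y$ and $B$ by $B_i\cap\{s^i\in Y_y\}$ produces a definable family, with $y$ as an extra parameter, whose total dimension is at most $D-1$. By induction, the last integrand is at most a constant times $\kappa^{2^{-(D-1)}}$. Take square roots and sum over $i$. ∎

We can now prove the geometric form of Theorem 1.

**Lemma 7.** *There is $C=C(n,m)$ with the following property. Let $S\subseteq\mathbb R^n$ be any set, and let $h:S\to\mathbb R^m$ satisfy (4). Either $S$ is covered by $C$ two-factor hyperplanes, or there is a split permutation $\Phi$ such that $\{s\in S:h(s)\ne\Phi(s)\}$ is so covered.*

*Proof.* Choose an integer $M$ with $C_0(4/M)^\theta+6/M<1/2$, and put

$$C=nM+\binom n2\binom M2.$$

Call a finite set *spread* if no two-factor hyperplane contains three of its points. The uniform distribution on a spread set $X$ has $\kappa\le2/|X|$.

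Any set not covered by $C$ two-factor hyperplanes contains a spread set of size $M$. Choose its points successively, avoiding:

- each hyperplane $s_k=\text{const}$ through an earlier point;
- for each $k<k'$ and each two earlier points, the unique hyperplane in coordinates $k,k'$ through both.

Suppose that $S$ is not covered, and take such a set $X\subseteq S$. Draw $N$ points independently and uniformly from $X$. By Lemma 6, with probability greater than $1/2$ the first three are distinct and the tuple is not bad. Fix values of the first three for which the conditional probability also exceeds $1/2$.

Some split permutation $\Phi$ agrees with $h$ on these three points, and it is unique by (U). It therefore agrees with $h$ on every completion that is not bad. Looking at the fourth point, we see that $X'=X\cap\{h=\Phi\}$ has at least $M/2$ elements.

If $\{h\ne\Phi\}$ were not covered, it would contain a spread set $X''$ of size $M$. Draw the first $N-1$ points uniformly from $X'$ and the last from $X''$, independently. By Lemma 6 and the choice of $M$, with positive probability the first three are distinct and the tuple is not bad. The split permutation fitting this tuple equals $\Phi$ by (U). This contradicts the choice of the last point. ∎

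### A.5 Completion of the Proofs

**Proof of Theorem 1 and Corollary 1.** Apply Lemma 7 to the set $S$ from Lemma 1. This proves the theorem. If $\kappa(P)=0$, finite unions of two-factor hyperplanes are null, so $h$ is almost everywhere a split permutation. The converse is part of Lemma 1.

By (3), each factor needs at least one output of its own. Hence $m\ge n$. When $m=n$, the map $\pi$ is a bijection, all $a_l$ are nonzero, and $\hat\beta_l=\beta_{\pi(l)}$ for every $l$. ∎

**Proof of Theorem 2.** By Lemma 6, almost surely no subtuple of length $(m+1)(3m+1)$ is bad. The points are also almost surely distinct and spread, since each avoids the finitely many hyperplanes listed in the proof of Lemma 7.

Work on this event. By Lemma 1 for the empirical distribution, every optimal model preserves all distances in the sample. Each subtuple of the above length that contains $s^1,s^2,s^3$ is therefore fitted by a split permutation. These maps coincide by (U), and the subtuples cover the sample. ∎

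**Proof of Theorem 3.** Index the models by $\nu$, and let $e_\nu=\delta_\nu+\log W$, viewed as a function of the latent pair. The excess loss is the integral of a nonnegative function, which tends to zero almost everywhere along a subsequence.

For NCE, SCL and NWJ, the monotonicity noted in Lemma 1 gives $e_\nu\to0$ almost everywhere. For InfoNCE, the softmax converges to the true posterior, so $e_\nu(s,t)-e_\nu(s,t')\to0$ for almost every $(s,t,t')$. By Fubini's theorem we can fix one $t'$ for which this holds for almost every $(s,t)$. In all cases, symmetrization gives Borel functions $c_\nu$ with

$$
\hat d_\nu(h_\nu(s),h_\nu(t))-d(s,t)-c_\nu(s)-c_\nu(t)\longrightarrow0
\quad\text{almost everywhere}.
$$

The assumptions imply that $c_\nu(s)+c_\nu(t)$ is tight. So is $c_\nu(s)$, because for either sign

$$P(\pm c_\nu>u)^2\le(P\otimes P)\big(\pm(c_\nu(s)+c_\nu(t))>2u\big).$$

Pass to a subsequence along which the exponents and the laws of $(s,h_\nu(s),c_\nu(s))$ converge. The function $\hat d$ is jointly continuous in its arguments and exponents, so (5) holds on the support of the limit law. As in Lemma 1, $c=0$ there. Eq. (5) then shows that $s=\tilde s$ implies $z=\tilde z$. The support is thus the graph of a distance-preserving map.

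By Lemma 7 and $\kappa(P)=0$, the limit law satisfies $z=\Phi(s)$ almost surely, for a split permutation $\Phi$. Hence $h_\nu(s)-\Phi(s)$ tends to zero in distribution, and therefore in probability. ∎

**Proof of Theorem 4.** Take $Q=1$. It suffices to construct a continuous distance-preserving map on a compact support. Such a map is injective, and the choices of $\alpha,\tilde\alpha$ in Lemma 1 make it optimal.

*Case 1.* For $0\le j\le2n-1$ and $t\in[0,1]$, put

$$\phi_j(t)=\binom{2n-1}{j}^{1/\beta}(t+jt^2).$$

Let $t$ be uniform, and set

$$s=(\phi_0,\phi_2,\dots,\phi_{2n-2})(t),\qquad h(s)=(\phi_1,\phi_3,\dots,\phi_{2n-1})(t).$$

At parameters $t,u$, the true distance minus the encoded distance equals

$$|t-u|^\beta\sum_{j=0}^{2n-1}(-1)^j\binom{2n-1}{j}\big(1+j(t+u)\big)^\beta.$$

The sum is a finite difference of order $2n-1>\beta$ of a polynomial in $j$ of degree at most $\beta$, so it vanishes. For $j\ne j'$, the polynomials $1,\phi_j,\phi_{j'}$ are linearly independent. Hence $\kappa(P)=0$, and no output is an affine function of one factor.

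*Case 2.* Let $v_1,\dots,v_4\in\{\pm1\}^4$ be the columns of a Hadamard matrix $H$. Let $P$ be uniform on the union of the segments $\{tv_i:0\le t\le1\}$. Define $h(s)=s$ on the first three segments and $h(s)=-s$ on the fourth.

Distances within each segment are preserved. For $i\ne j$, the vectors $v_i$ and $\pm v_j$ agree in exactly two entries, so

$$d(tv_i,\pm uv_j)=2|t-u|^\beta+2|t+u|^\beta$$

for either sign. Thus $h$ preserves all distances.

Suppose that $h_l=as_k+b$ almost everywhere. By continuity this holds on all four segments, so $b=0$ and $a=\pm1$. Row $l$ of $H$, with its last entry negated, would then equal $\pm$ row $k$. The former has inner product $2$ with row $l$, while the latter has inner product $0$ or $\pm4$. This is a contradiction. ∎
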